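\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE \bf Fixed-Time Behavioral Formation Control: Counterexamples\\ and a Short Proof of a Corrected Single-Obstacle Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Zhou, Cheng, Xia and Liu, according to which a null-space-based velocity achieves collision avoidance and exact formation tracking from every initial state. The theorem is false as stated, so no proof at full strength exists. Its avoidance part is true and follows from one scalar identity. Two further estimates prove a corrected tracking statement for one moving obstacle. This statement assumes bounded obstacle and target speeds, a target outside the repulsive zone, a start not exactly behind the obstacle, a sufficiently large gain, and a rule that releases the avoidance task when it is not needed. For one obstacle whose center never meets the target, a different, discontinuous velocity brings the robot to the safe point nearest the target in a time bounded independently of the initial position.
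\end{abstract}

\section{Introduction}

A robot moving in formation has to follow its assigned position while keeping away from obstacles and teammates. Null-space-based behavioral control ranks these two tasks and discards the part of the formation command that would disturb the avoidance command. The avoidance error then evolves on its own, whereas convergence of the formation error depends on how the tasks are related \cite{antonelli}.

Zhou, Cheng, Xia and Liu \cite{zhou} combined this scheme with fixed-time feedback \cite{polyakov}. Their Theorem~1 asserts that both tasks are completed from any initial state, and we know of no proof other than the one they offer. A sequel \cite{sequel} turns avoidance off outside the repulsive zone and adds a term for escaping local minima, but its corresponding theorem gives lower bounds on distances instead of exact tracking. Rules for releasing an inequality task are developed in \cite{moe}. The work closest to our correction is that of Berkane \cite{berkane}, who projects a linear feedback onto tangent cones. For stationary, separated balls and a stationary target, he proves almost global asymptotic convergence and finds an unstable equilibrium behind each ball. Hybrid feedback can remove such equilibria \cite{hybrid}.

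Our aim was a simpler proof of \cite[Theorem~1]{zhou}. That aim cannot be met as posed, because the merged velocity of \cite{zhou} holds the robot at distance \emph{exactly} $d$ from its nearest object after a fixed time, wherever the target is. We therefore prove a corrected statement, Theorem~\ref{th1}, for one moving obstacle and a safe target, both with bounded speed. It keeps the two behaviors of \cite{zhou}, adds a release rule in the manner of \cite{moe,berkane}, and excludes one ray of initial positions. As in the appendix of \cite{zhou}, the required gain depends on the initial state. The proof treats a distance, a tracking error and an angle one at a time. It needs no joint Lyapunov function, no weights, no comparison between the two task errors, and no lemma of \cite{zhou}. Theorem~\ref{th2}, again for one obstacle, removes the ray and the gain condition by changing the behaviors.

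Section~\ref{sec2} fixes the setting, and Section~\ref{sec3} contains the positive results. The counterexamples are in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $\times$ for the cross product. Trajectories are locally absolutely continuous, and relations involving derivatives hold almost everywhere (a.e.). Two such functions have equal derivatives a.e.\ on the set where they agree.

\section{Preliminaries and Problem Setting}\label{sec2}

\subsection{Fixed-Time Stability}

Let $\beta_1,\beta_2,r_0,r_1,r_2>0$ with $r_2r_0<1<r_1r_0$, and put
\[
\phi(s):=(\beta_1|s|^{r_1}+\beta_2|s|^{r_2})^{r_0}\sgn s .
\]
Keeping only the first term for $s\ge1$ and only the second for $0\le s\le1$ gives
\begin{gather}
\phi(s)\ge\mu s\quad(s\ge0),\qquad \mu:=\min\{\beta_1,\beta_2\}^{r_0},\label{mu}\\
\int_0^\infty\!\frac{ds}{\phi(s)}\le\tau:=\frac{1}{\beta_1^{r_0}(r_1r_0-1)}+\frac{1}{\beta_2^{r_0}(1-r_2r_0)}.\nonumber
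\end{gather}
The next lemma is the standard estimate of \cite{polyakov}.

\begin{lemma}\label{l1}
Let $V\ge0$ and $\lambda>0$. If $\dot V\le-\lambda\phi(V)$ whenever $t\ge t_0$ and $V>0$, then $V$ is nonincreasing on $[t_0,\infty)$ and vanishes for $t\ge t_0+\tau/\lambda$.
\end{lemma}
\begin{proof}
Since $\dot V=0$ a.e.\ on $\{V=0\}$, $V$ is nonincreasing. While $V>0$, the quantity $\int_0^Vds/\phi(s)\in(0,\tau]$ decreases at rate at least $\lambda$.
\end{proof}

\subsection{Problem Setting}

Fix a robot $i$ with position $p=p_i\in\mathbb R^3$. Let $o=p_i^o$ be the nearest of finitely many obstacles and teammates, and let $\dot o$ be the velocity of that object. Its repulsive zone is the open ball of radius $d>0$ about $o$. The target is $g=\hat p_i+p_{i0}$, the estimated leader position plus the desired offset. The estimator of \cite{zhou} does not depend on the robot positions, so $g$ is a given trajectory. Define
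\begin{gather*}
\ell:=\|p-o\|,\quad u:=(p-o)/\ell,\quad P:=I-uu^\top,\\
L:=\|g-o\|,\quad q:=(g-o)/L,\quad e:=p-g,\\
\sigma:=(d^2-\ell^2)/2,\qquad \rho:=\|e\|^2/2 .
\end{gather*}
Let $\theta\in[0,\pi]$ be the angle between $u$ and $q$. Thus $\theta=\pi$ means that the robot is exactly behind the obstacle, as seen from the target.

The task errors of \cite{zhou} are $\tilde\rho_{io}=\sigma$ and $\tilde\rho_{if}=-\rho$. With gains $\lambda_o,\lambda_f>0$, the behaviors \cite[(9), (14)]{zhou} read
\begin{gather}
v_o=\big(\lambda_o\phi(\sigma)/\ell+u^\top\dot o\big)u,\qquad v_f=w-ke,\label{beh}\\
w:=\frac{e^\top\dot g}{\|e\|^2}\,e,\qquad k:=\frac{\lambda_f\phi(\rho)}{\|e\|^2}.\nonumber
\end{gather}
Note that $\|w\|\le\|\dot g\|$, and $k\ge\lambda_f\mu/2$ by \eqref{mu}. At $e=0$, where the formula is undefined, we set $v_f=\dot g$. None of our estimates or counterexamples depends on this choice. The merged law \cite[(16)]{zhou} is
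\begin{equation}\label{orig}
\dot p=v_o+Pv_f .
\end{equation}
A solution of a control law is a trajectory on $[0,\infty)$ with $\ell>0$ that satisfies the law a.e. The statement under study is the following.

\begin{claim}\label{claim}
(\cite[Theorem~1]{zhou}.) Under \eqref{orig}, for any initial errors there is a time $T$ such that
\begin{equation}\label{goal}
\ell(t)\ge d\quad\text{and}\quad e(t)=0\qquad\text{for all }t\ge T .
\end{equation}
\end{claim}

We also consider the \emph{released} law, which calls on avoidance only when $v_f$ is less safe than $v_o$:
\begin{equation}\label{rel}
\dot p=\begin{cases}
v_o+Pv_f,&\ell\le d\text{ and }u^\top v_f<u^\top v_o,\\
v_f,&\text{otherwise.}
\end{cases}
\end{equation}
Since $v_o$ is parallel to $u$, both laws have the form
\begin{equation}\label{form}
\dot p=v_f+mu,
\end{equation}
with $m=u^\top(v_o-v_f)$ when avoidance is active and $m=0$ otherwise. Under \eqref{rel} we always have $m\ge0$.

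\section{Fixed-Time Behavioral Control}\label{sec3}

We first treat each task along the merged motion. Both lemmas allow the nearest object to change.

\subsection{Collision Avoidance Behavior}

\begin{lemma}\label{l2}
Let $T_o:=\tau/\lambda_o$. Under \eqref{orig}, $\ell$ moves monotonically from $\ell(0)$ to $d$, and $\ell=d$ for $t\ge T_o$. Under \eqref{rel}, $\ell\ge\min\{\ell(0),d\}$ at all times, and $\ell\ge d$ for $t\ge T_o$.
\end{lemma}
\begin{proof}
As $\ell$ is a minimum of finitely many distances, its derivative is a.e.\ that of the distance attaining the minimum. Hence $\dot\sigma=-\ell u^\top(\dot p-\dot o)$. Under \eqref{orig} we have $u^\top\dot p=u^\top v_o$, so
\begin{equation}\label{sig}
\dot\sigma=-\lambda_o\phi(\sigma),
\end{equation}
and Lemma~\ref{l1} applies to $|\sigma|$. Under \eqref{rel} we have $u^\top\dot p\ge u^\top v_o$ whenever $\sigma>0$, and Lemma~\ref{l1} applies to $\max\{\sigma,0\}$.
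\end{proof}

This proves the avoidance part of Claim~\ref{claim}. It also shows that \emph{under \eqref{orig}, the conclusion \eqref{goal} can hold only if $L=d$ for all large $t$}, since $e=0$ forces $L=\ell$.

\subsection{Cooperative Behavior}

For any controller, \eqref{goal} requires $L\ge d$ for all large $t$. We take the time origin at an instant from which this holds.

\begin{assumption}\label{a1}
For $t\ge0$ we have $L\ge d$ and $\|\dot o\|,\|\dot g\|\le W$. Either the robot follows \eqref{rel}, or it follows \eqref{orig} and $L\equiv d$.
\end{assumption}

\begin{lemma}\label{l3}
Let Assumption~\ref{a1} hold. Let $\theta_*\in[\pi/2,\pi)$ and $\gamma:=\lambda_f\sin^2\theta_*\ge16W/(\mu d)$. If $\theta\le\theta_*$ whenever avoidance is active, then $e=0$ for $t\ge T_o+8\tau/\gamma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l1}, it suffices to show $\dot\rho\le-\gamma\phi(\rho)/8$ when $t\ge T_o$ and $e\ne0$. Put $a:=u^\top e/\|e\|$. From \eqref{beh} and \eqref{form},
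\[
\dot\rho=-\lambda_f\phi(\rho)+m\,u^\top e,
\]
so we may assume $ma>0$. Then avoidance is active, and $\ell=d$ by Lemma~\ref{l2}. Moreover $a>0$, because $m\ge0$ under \eqref{rel} and $u^\top e=d(1-\cos\theta)\ge0$ under \eqref{orig}. Now $m=u^\top(\dot o-w+ke)\le2W+k\,u^\top e$, and therefore
\[
\dot\rho\le-(1-a^2)\lambda_f\phi(\rho)+2W\,u^\top e .
\]
The condition $L\ge d$ controls both terms. First, expanding $\|du-e\|^2=L^2\ge d^2$ gives $u^\top e\le\rho/d$. Second, in the triangle $opg$ the angle at $p$, whose cosine is $a$, is at least the angle at $g$, and the two add up to $\pi-\theta$. Thus $0<a\le\sin(\theta/2)$, and $1-a^2\ge\cos^2(\theta_*/2)\ge\frac14\sin^2\theta_*$. With \eqref{mu},
\[
\dot\rho\le-\Big(\frac\gamma4-\frac{2W}{\mu d}\Big)\phi(\rho)\le-\frac\gamma8\,\phi(\rho),
\]
as required.
\end{proof}

\subsection{Merged Desired Velocities}

For a single object, the angle condition of Lemma~\ref{l3} needs to be checked only at $t=0$. This gives the corrected form of Claim~\ref{claim}.

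\begin{theorem}\label{th1}
Let Assumption~\ref{a1} hold, and let the nearest object be the same at all times. Let $\theta_*\in[\pi/2,\pi)$ and $\bar\ell\ge d$, and suppose that
\begin{equation}\label{gain}
\gamma:=\lambda_f\sin^2\theta_*\ge\frac{16W\bar\ell}{\mu d^2}.
\end{equation}
Then every solution with $\theta(0)\le\theta_*$ and $\ell(0)\le\bar\ell$ satisfies $\ell\ge\min\{\ell(0),d\}$ at all times, and satisfies \eqref{goal} with
\[
T=\frac{\tau}{\lambda_o}+\frac{8\tau}{\gamma}.
\]
\end{theorem}

The remaining step, that $\theta$ cannot rise above $\theta_*$, is carried out in Appendix~A.

\begin{remark}
Every initial position off the ray $\theta=\pi$ is covered by some $\theta_*$ and $\bar\ell$, and any prescribed $T>0$ can then be met by choosing the two gains. If the obstacle and target are stationary, \eqref{gain} holds for all gains and all $\bar\ell$.
\end{remark}

\begin{remark}
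Like Claim~\ref{claim}, Theorem~\ref{th1} is an estimate on solutions. These exist, for instance, when $r_0r_2\ge1/2$, as in the simulation of \cite{zhou}. The right-hand side is then locally bounded for $\ell>0$, so local Filippov solutions exist. They satisfy the law a.e., because $\dot\ell=0$ a.e.\ on $\{\ell=d\}$ and $\dot e=0$ a.e.\ on $\{e=0\}$. The bounds $\min\{\ell(0),d\}\le\ell\le L+\bar\ell$ from Lemma~\ref{l2} and Appendix~A make them global.
\end{remark}

\subsection{A Velocity for All Initial Positions}

To cover every initial position with constant gains, we let the first task regulate $\ell$ to $M:=\max\{L,d\}$ and let the second turn $u$ toward $q$. Fix $\kappa>0$, put $\Omega:=q\times\dot q$, and set
\begin{gather}
\dot p=(u^\top\dot o+\nu)u+P\big(\dot o+\ell\,\Omega\times u+\kappa\ell\xi\big),\label{polar}\\
\nu:=\begin{cases}
\lambda_o\phi(M-\ell)+|\dot M|\sgn(M-\ell),&\ell\ne M,\\
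\dot M,&\ell=M.
\end{cases}\nonumber
\end{gather}
Here $\xi=Pq/\|Pq\|$ if $u\ne\pm q$, $\xi=0$ if $u=q$, and $\xi$ is any unit vector orthogonal to $u$ if $u=-q$. The angular part is a form of the familiar geodesic feedback on the sphere \cite{bullo}. A planar avoidance law with radial and tangential terms appears in \cite[Remark~3]{trinh}.

\begin{theorem}\label{th2}
Let there be one object, and let $o$ and $g$ be locally Lipschitz with $g(t)\ne o(t)$ for all $t$. For every $p(0)\ne o(0)$, the law \eqref{polar} has a solution. Every solution satisfies $\ell\ge\min\{\ell(0),d\}$ at all times, and
\[
p=o+Mq\qquad\text{for }t\ge T:=\max\{\tau/\lambda_o,\ \pi/\kappa\}.
\]
In particular, \eqref{goal} holds if $L\ge d$ for $t\ge T$.
\end{theorem}

The proof is in Appendix~B. The point $o+Mq$ is the nearest point to $g$ outside the zone. The solution concept matters here: the Filippov regularization of \eqref{polar} would allow the robot to remain at $u=-q$, and we make no claim of robustness to noise.

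\section{Counterexamples}\label{sec4}

Take one robot, an obstacle $o\equiv0$, and a stationary leader $p_0$. With $\hat p_i(0)=p_0$, the constant $\hat p_i\equiv p_0$ solves the estimator equation of \cite{zhou}, so $g$ can be any fixed point. Translated copies placed $100d$ apart give the same examples for any number of robots.

\begin{example}\label{ex1}
\emph{Claim~\ref{claim} fails on an open set of initial positions, for all gains.} Let $g=(2d,0,0)$ and $0<\ell(0)\le3d/2$. By \eqref{sig}, $\ell$ stays between $\ell(0)$ and $d$. The field \eqref{orig} is continuous near this compact shell, so classical solutions exist for all time. Along each of them,
\[
\|e(t)\|\ge2d-\ell(t)\ge d/2\qquad\text{for all }t\ge0 .
\]
Only the sign of $\lambda_o$ was used in this bound, so state-dependent gains do not help. If $\ell(0)\le d$, then $\ell\le d$ forever, and the solution persists when avoidance is merely turned off for $\ell>d$.
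\end{example}

The choice $p(0)=(0,3d/2,0)$ locates a gap in the appendix of \cite{zhou}. It belongs to Case~C(b) there, which requires a Lyapunov weight larger than a positive multiple of $\sup_t|\tilde\rho_{if}|/|\tilde\rho_{io}|$. This supremum is infinite, since $\sigma$ reaches zero while $\rho\ge d^2/8$. In general, by Lemma~\ref{l2}, a bound $\rho\le C|\sigma|$ already contains the conclusion to be proved.

\begin{example}\label{ex2}
\emph{Releasing the avoidance task does not restore Claim~\ref{claim}.} Let $g=(L,0,0)$ with $L\ge d$, and write $c=\cos\theta$. Start with $\ell(0)=d$ and $c(0)=-1+\varepsilon$, where $0\le\varepsilon<1$. While $c<0$ we have $u^\top v_f=-k(\ell-Lc)<0$, so both \eqref{orig} and \eqref{rel} keep $\ell=d$. During this time $L\le\|e\|\le L+d$, so $k\le\bar k$ for a constant $\bar k$ independent of $\varepsilon$. Since $\dot p=kLPq$,
\[
\dot c=\frac{kL}{d}(1-c^2)\le\frac{2\bar kL}{d}(1+c).
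\]
Thus $1+c\le\varepsilon\exp(2\bar kLt/d)$. For $\varepsilon=0$ the robot never moves; this is the equilibrium described in \cite[Theorem~4]{berkane}. For $\varepsilon>0$ it needs a time of at least $\frac{d}{2\bar kL}\ln\frac1\varepsilon$ to reach the target. So Theorem~\ref{th1} cannot include $\theta(0)=\pi$, and with fixed gains its settling time must grow without bound as $\theta_*\to\pi$.
\end{example}

\section{Conclusions}\label{sec5}

The avoidance part of \cite[Theorem~1]{zhou} is true, and its tracking part is false. For one moving object, Theorem~\ref{th1} recovers both parts under Assumption~\ref{a1} and conditions on the initial angle and the gain. Theorem~\ref{th2} covers all initial positions with a modified law. For several obstacles and teammates, Lemmas~\ref{l2} and~\ref{l3} give \eqref{goal} only when their hypotheses, including the angle bound, hold along the motion. We have not derived that bound from the initial data in this case.

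\section*{Appendix A: Proof of Theorem~\ref{th1}}

As $\bar\ell\ge d$, condition \eqref{gain} implies the gain condition of Lemma~\ref{l3}. By Lemmas~\ref{l2} and~\ref{l3}, it is enough to prove $\theta\le\theta_*$ for all $t$.

First, $\ell-L\le\bar\ell$ at all times. Under \eqref{orig} this follows from Lemma~\ref{l2}. Under \eqref{rel} it holds at $t=0$, and whenever $\ell-L>\bar\ell$ we have $\dot p=v_f$ and $u^\top e\ge\ell-L>d$. Then, by \eqref{gain},
\[
\dot\ell-\dot L\le4W-k\,u^\top e\le4W-\lambda_f\mu d/2\le0 .
\]
Consequently $\ell/L\le1+\bar\ell/d\le2\bar\ell/d$.

Next, $Pu=0$ and $Pe=-LPq$. For $e\ne0$, \eqref{form} therefore gives
\[
\ell\dot u=P(\dot p-\dot o)=kLPq+P(w-\dot o),
\]
whether or not avoidance is active. Let $c=u^\top q=\cos\theta$. Using $q^\top Pq=\sin^2\theta$, $\|\dot q\|\le2W/L$ and \eqref{gain}, we obtain
\begin{align*}
\ell\dot c&\ge kL\sin^2\theta-2W-2W\ell/L\\
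&\ge\tfrac12\lambda_f\mu d\sin^2\theta-6W\bar\ell/d\\
&\ge\tfrac18\lambda_f\mu d\,(4\sin^2\theta-3\sin^2\theta_*).
\end{align*}
For $\theta$ in a neighborhood of $\theta_*$, we have $e\ne0$ and the last expression is positive. Hence $\theta$ decreases in that neighborhood and cannot cross $\theta_*$ from below. \hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem~\ref{th2}}

Law \eqref{polar} is equivalent to the decoupled equations
\[
\dot\ell=\nu,\qquad \dot u=\Omega\times u+\kappa\xi .
\]
Where $V:=|M-\ell|$ is positive, $\dot V\le-\lambda_o\phi(V)$. So $\ell=M$ for $t\ge\tau/\lambda_o$ by Lemma~\ref{l1}. Also $\nu>0$ when $\ell<d\le M$, which gives $\ell\ge\min\{\ell(0),d\}$.

Since $\dot q=\Omega\times q$, we have $\frac{d}{dt}(u^\top q)=\kappa\,\xi^\top q$, and so $\dot\theta=-\kappa$ when $0<\theta<\pi$. On the set of times with $u=-q$, the derivative of $u+q$ is $\kappa\xi\ne0$, so this set has measure zero. The spherical distance $\theta$ is a Lipschitz function of $(u,q)$, hence locally absolutely continuous in time. It follows that $\theta(t)=\max\{\theta(0)-\kappa t,0\}$, and $u=q$ for $t\ge\pi/\kappa$.

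For existence, solve the radial equation by Carath\'eodory's theorem, with the sign frozen at its initial value, until $\ell$ meets $M$. Put $\ell=M$ afterwards. Let $Q(t)$ be the rotation with angular velocity $\Omega$ and $Q(0)=I$, so that $q=Qq(0)$. Let $\bar u$ run from $u(0)$ to $q(0)$ along a shortest great-circle arc at speed $\kappa$ and then stop. Then $u=Q\bar u$ solves the angular equation a.e. \hfill$\blacksquare$

\end{document}
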